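\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\renewcommand{\Pr}[1]{\mathsf{Pr}\left\{#1\right\}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CVaR}{CVaR}

\title{Measured-state conditioned recursive feasibility in probability\\
for linear stochastic model predictive control}
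\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic model predictive control of stabilizable linear systems with unbounded additive disturbances, when every optimization starts at the measured state and the constraints are relaxed only if necessary. Fiacchini, Mammarella and Dabbene stated that the minimal relaxation does not increase in expectation. We show that this fails in their own example. We then prove closed-loop guarantees for a scheme that relaxes state and input constraints by translating them, assuming that the tube used for tightening fits inside the constraints. For martingale-difference noise of bounded conditional variance, the relaxation contracts in mean square up to a noise term, with best possible constants. For i.i.d.\ noise, their distribution-free tube gives more. Conditioned on any measured state that needs no relaxation, at each later instant, with probability at least $1-\varepsilon$, none is needed and the original constraints hold. From any other state this remains true up to a geometrically vanishing inflation. In the worst case over systems with a given contraction rate $\lambda$ and noise second moment, no controller achieves this feasibility guarantee with a tube that is smaller at some non-terminal stage. If only the chance constraints are required, a constant tube suffices, with $\sqrt{(1-\lambda)/(1+\lambda)}$ times the limit radius of the first.
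\end{abstract}

\section{INTRODUCTION}

Stochastic model predictive control (SMPC) trades a prescribed probability $\varepsilon$ of constraint violation for smaller safety margins than a worst-case design would need \cite{farina}. When the disturbance is bounded, robust arguments keep the online problem feasible \cite{chisci,lorenzen}. When it is not, a single realization can move the state to a point where the problem has no solution. The existing remedies fall into two classes.

In the first class, the controller remembers its earlier plans. It may fall back on the predicted nominal state \cite{hewing18}, always start from that state \cite{hewing20}, interpolate between prediction and measurement \cite{kz22}, or recondition the risk of the previous policy \cite{bartos}; see \cite{karam} for a recent treatment of hard input bounds. These schemes satisfy chance constraints in closed loop. Their guarantees are conditioned on the initial state, and they do not control the risk given the current measurement.

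In the second class, the problem is posed at the measured state. If the constraints are kept fixed, feasibility can be certified for the next update or for a mission of finite length \cite{calafiore}. For indefinite operation the constraints have to be relaxed, preferably as little as possible \cite{deori}. Fiacchini, Mammarella and Dabbene \cite{fmd24} combine an ellipsoidal tube with a minimal scaling of the constraint sets. Their main result, \cite[Theorem~3]{fmd24}, states that the scaling does not increase in conditional expectation, a property they call measured-state conditioned recursive feasibility (MSRF) in expectation. Their later paper \cite{fmd25} also studies the relaxation in expectation. In both papers the chance constraints are formulated for the predictions and for the scaled sets. This leaves open how likely the closed loop, which replans at every step, is to need a relaxation or to violate the original constraints at a distant time.

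We answer this question for a static feedback of the measured state. Let $\lambda$ be the contraction rate of the prestabilized system in an ellipsoidal norm, and let $\sigma^2$ bound the second moment of the noise in that norm. The tube is always assumed to fit inside the constraints, and the input constraints are chance constraints, as in \cite{fmd24}. The results are as follows.
\begin{enumerate}
\item The expectation inequality of \cite{fmd24} is false as stated (Proposition~\ref{prop:false}). For martingale-difference noise, our scheme satisfies a mean-square contraction inequality whose constants cannot be lowered (Theorem~\ref{th:main}).
\item For i.i.d.\ noise and a tube with increments $\lambda^\ell\sigma/\sqrt\varepsilon$, the relaxation $\ell$ steps ahead is at most $\lambda^\ell$ times the current one with conditional probability at least $1-\varepsilon$, for every $\ell$. This covers the distribution-free tube of \cite{fmd24} at its own level $\varepsilon$, and it yields joint state and input chance constraints in closed loop (Corollary~\ref{cor:tubes}).
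\item Before the terminal stage, these increments are necessary in the worst case over systems, for every controller and already for one step (Theorem~\ref{th:lower}).
\item The closed-loop chance constraints alone hold with the constant radius $\sigma/\sqrt{(1-\lambda^2)\varepsilon}$, whereas the previous tube tends to $\sigma/((1-\lambda)\sqrt\varepsilon)$. For martingale-difference noise this radius is worst-case optimal in the limit of long horizons and small $\varepsilon$.
\end{enumerate}
For Gaussian noise, our tubes use the conditional value-at-risk of a $\chi$ variable where \cite{fmd24} uses its quantile, which is smaller.

Several ingredients are known. The tightening conditions are those of robust MPC \cite{chisci}. After a change of variables, our controller projects the state onto the feasible set. It is thus an exact-projection version of the scheme of K\"ohler and Zeilinger \cite{kzsoft}, who prove input-to-state stability and deterministic bounds on the cumulative violation. That a growing tightening drains the slack is the idea behind predictive control barrier functions \cite{wz}. For linear closed loops, links between robust and probabilistic invariance appear in \cite{hewingecc,fa}. Our probabilistic estimates adapt arguments of Lindley and Loynes for queues \cite{lindley,loynes} and the H\'ajek--R\'enyi inequality \cite{hr}. The contribution is the resulting guarantee for the replanning closed loop, conditioned on the measurement and uniform in time, together with the matching lower bounds.

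Section~\ref{sec:smpc} sets up the problem and discusses MSRF. Section~\ref{sec:tight} constructs the tightened sets, and Section~\ref{sec:main} contains the scheme and the main theorem. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:num} evaluates the results on the example of \cite{fmd24}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\medskip
{\small\noindent\textbf{Notation.} $\N=\{0,1,\dots\}$, $\N_a^b=\{a,\dots,b\}$, and $s_+=\max\{s,0\}$. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference. We write $\|x\|_W^2=x^\top Wx$ and, for $W\succ0$ and $s\ge0$, $\Ec_W(s)=\{x: x^\top W^{-1}x\le s^2\}$. For an integrable $\xi$ and $\varepsilon\in(0,1)$, $\CVaR_\varepsilon(\xi)=\min_\theta\big(\theta+\E{(\xi-\theta)_+}/\varepsilon\big)$. This is the mean of the upper $\varepsilon$-tail of $\xi$, and it is monotone, positively homogeneous and subadditive \cite{ru}. The Euclidean norm of a standard Gaussian vector in $\R^n$ is denoted by $\chi_n$.\par}

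\section{Stochastic MPC}\label{sec:smpc}

We first fix the setting, then recall the result of \cite{fmd24} and define the properties that replace it.

\subsection{Problem formulation}

The system is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and $x_0$ deterministic. The constraint sets $\X$ and $\U$ are compact and convex, with the origin in their interiors, and $\Y=\X\times\U$. We fix a gain $K$, a matrix $W_x\succ0$ and a rate $\lambda\in(0,1)$ such that $A_K=A+BK$ satisfies $A_KW_xA_K^\top\preceq\lambda^2W_x$. Such data exist whenever $(A,B)$ is stabilizable. Put
\[
|x|=(x^\top W_x^{-1}x)^{1/2},\qquad \Ec(s)=\Ec_{W_x}(s),\qquad Gx=(x,Kx).
\]
Then, for a sufficiently small $r>0$ that we also fix,
\begin{equation}\label{eq:data}
|A_Kx|\le\lambda|x|\quad\text{for all }x,\qquad G\Ec(r)\subseteq\Y .
\end{equation}

Let $\Hc_k$ be the $\sigma$-field generated by $w_0,\dots,w_{k-1}$. The inputs are $\Hc_k$-measurable, so bounds conditioned on $\Hc_k$ imply the same bounds conditioned on $x_k$. We use two classes of disturbances.
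\begin{itemize}
\item[(M)] $\E{w_k\mid\Hc_k}=0$ and $\E{|w_k|^2\mid\Hc_k}\le\sigma^2$ for all $k$, with $\sigma>0$.
\item[(I)] The $w_k$ are i.i.d., with no condition on their mean.
\end{itemize}
The noise in \cite{fmd24} is i.i.d.\ and centered, with covariance $\Gamma_w\preceq(1-\lambda)^2W_x$. It belongs to both classes, with $\sigma^2=\tr(W_x^{-1}\Gamma_w)$ or with the cruder bound $\sigma^2=n(1-\lambda)^2$.

Given a horizon $N\ge1$, a \emph{plan from $x$} is a pair of sequences $\mathbf z=(z_0,\dots,z_N)$ and $\mathbf v=(v_0,\dots,v_{N-1})$ with $z_0=x$ and $z_{\ell+1}=Az_\ell+Bv_\ell$.

\subsection{On recursive feasibility in expectation}

The design of \cite{fmd24} selects $W_u\succ0$ and radii $r_x,r_u\ge\rho>0$ with
\begin{equation}\label{eq:ell}
\Ec(r_x)\subseteq\X,\qquad \Ec_{W_u}(r_u)\subseteq\U,\qquad K^\top W_u^{-1}K\preceq W_x^{-1}.
\end{equation}
Here $\rho=\sqrt{n/\varepsilon}$ in general, and $\rho$ is the $(1-\varepsilon)$-quantile of $\chi_n$ for Gaussian noise. The controller applies the first input of a solution of
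\begin{equation}\label{eq:fmd}
\begin{aligned}
\Delta(x)=\min\ &\max\{\bar r_x-r_x,\ \bar r_u-r_u\}\\
\text{s.t. }&(\mathbf z,\mathbf v)\text{ is a plan from }x,\quad \bar r_x\ge r_x,\quad \bar r_u\ge r_u,\\
&z_\ell\in\Ec\big(\bar r_x-\rho(1-\lambda^\ell)\big),\quad v_\ell\in\Ec_{W_u}\big(\bar r_u-\rho(1-\lambda^\ell)\big),\quad \ell\in\N_1^{N-1},\\
&z_N\in\Ec\big(\min\{\bar r_x,\bar r_u\}-\rho(1-\lambda^N)\big).
\end{aligned}
\end{equation}
According to \cite[Theorem~3]{fmd24}, if $\rho^2\ge n(1-\lambda)/(1+\lambda)$ then
\begin{equation}\label{eq:claim}
\E{\Delta(x_{k+1})\mid x_k}\le\Delta(x_k),
\end{equation}
and the same inequality holds for the optimal $\bar r_x$ and $\bar r_u$.

\begin{proposition}\label{prop:false}
Suppose that $\nu^\top B=0$ for some vector $\nu$ such that $\nu^\top Aw_0$ has unbounded support. If $x_0=0$, then $\Delta(x_0)=0<\E{\Delta(x_1)}$ for every input $u_0$. The inequality for $\bar r_x$ fails as well.
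\end{proposition}

\begin{proof}
The zero plan gives $\Delta(0)=0$, so $\bar r_x=r_x$ at time $0$. Every plan from $x_1$ has $\nu^\top z_1=\nu^\top ABu_0+\nu^\top Aw_0$. With positive probability, this number lies outside the bounded interval $\nu^\top\Ec(r_x)$. On that event every feasible point of \eqref{eq:fmd} has $\bar r_x$ bounded away from $r_x$, and $\Delta(x_1)>0$. Since $\bar r_x\ge r_x$ and $\Delta\ge0$ always, both claims follow.
\end{proof}

The example of \cite{fmd24}, recalled in Section~\ref{sec:num}, satisfies the hypothesis with $\nu=(2,-1)$. The argument in \cite{fmd24} bounds the expectation of each constraint function along a shifted plan. However, $\Delta$ depends on the positive part of the largest violation, and this operation does not commute with expectation.

An inequality in expectation must therefore contain a noise term. In probability one can ask for more, namely a geometric decrease without such a term.

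\begin{definition}[MSRF in probability]\label{def:msrf}
Consider a controller with a relaxation factor $\gamma(x)\ge1$, equal to one exactly when its unrelaxed problem is feasible at $x$. Put $\gamma_\ell(x)=1+\lambda^\ell(\gamma(x)-1)$. The controller is \emph{MSRF in probability} at level $\varepsilon$ if
\begin{equation}\label{eq:msrf}
\Pr{\gamma(x_{k+\ell})\le\gamma_\ell(x_k)\mid\Hc_k}\ge1-\varepsilon\qquad\text{for all }k,\ell\in\N .
\end{equation}
It satisfies the \emph{conditioned closed-loop chance constraints} if
\begin{equation}\label{eq:cc}
\Pr{(x_{k+\ell},u_{k+\ell})\in\gamma_\ell(x_k)\Y\mid\Hc_k}\ge1-\varepsilon\qquad\text{for all }k,\ell\in\N .
\end{equation}
\end{definition}

Both properties concern the realized trajectory. If $\gamma(x_k)=1$, then \eqref{eq:cc} refers to the original constraints, and \eqref{eq:msrf} says that the feasible set of the unrelaxed problem is probabilistically invariant for the closed loop.

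\section{Chance constraints tightening}\label{sec:tight}

We use tubes with two parameters $b_0,c\ge0$. Their radii are
\begin{equation}\label{eq:tube}
b_\ell=b_0+c\,s_\ell,\qquad s_\ell=\sum_{j=0}^{\ell-1}\lambda^j,\qquad b_\infty=b_0+\frac{c}{1-\lambda}.
\end{equation}
The tube in \eqref{eq:fmd} has $b_0=0$ and $c=\rho(1-\lambda)$. We also write $\kappa_\ell=\big(\sum_{j=0}^{\ell-1}\lambda^{2j}\big)^{1/2}$.

\subsection{Tightened constraint sets}

\begin{assumption}\label{as:sets}
We have $b_\infty\le r$. The sets $\Y_0,\dots,\Y_N\subseteq\R^{n+m}$ and $\Z_N\subseteq\R^n$ are compact and convex, $0\in\Z_N$, and
\begin{subequations}\label{eq:sets}
\begin{align}
&\Y_0\oplus G\Ec(b_0)\subseteq\Y,\label{eq:setsa}\\
&\Y_{\ell+1}\oplus GA_K^\ell\Ec(c)\subseteq\Y_\ell,\qquad \ell\in\N_0^{N-1},\label{eq:setsb}\\
&G\Z_N\subseteq\Y_N,\qquad A_K\Z_N\oplus A_K^N\Ec(c)\subseteq\Z_N.\label{eq:setsc}
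\end{align}
\end{subequations}
\end{assumption}

Only the condition $b_\infty\le r$ is restrictive. It corresponds to $\rho\le\min\{r_x,r_u\}$ in \cite{fmd24}.

\begin{lemma}\label{lem:design}
Let $b_\infty\le r$ and $\Z_N=\Ec(r-b_N)$. Assumption~\ref{as:sets} holds with
\begin{equation}\label{eq:P}
\Y_\ell=\Y\ominus G\Ec(b_\ell).
\end{equation}
Under \eqref{eq:ell} and with $r=\min\{r_x,r_u\}$, it also holds with
\begin{equation}\label{eq:Edesign}
\Y_\ell=\Ec(r_x-b_\ell)\times\Ec_{W_u}(r_u-b_\ell).
\end{equation}
\end{lemma}

\begin{proof}
We have $A_K^\ell\Ec(c)\subseteq\Ec(b_{\ell+1}-b_\ell)$, and radii add under Minkowski sums of ellipsoids of the same shape. Together with $G\Ec(r)\subseteq\Y$, this gives \eqref{eq:setsa}, \eqref{eq:setsb} and $G\Z_N\subseteq\Y_N$ for \eqref{eq:P}. For \eqref{eq:Edesign}, use in addition $K\Ec(s)\subseteq\Ec_{W_u}(s)$, which follows from \eqref{eq:ell}. The last inclusion in \eqref{eq:setsc} holds because $\lambda^Nc=(1-\lambda)(b_\infty-b_N)\le(1-\lambda)(r-b_N)$.
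\end{proof}

The sets \eqref{eq:Edesign} are those of \cite{fmd24}. The sets \eqref{eq:P} contain them and need no ellipsoidal approximation of the stage constraints.

\subsection{The feasible set}

A plan is \emph{admissible} if $(z_\ell,v_\ell)\in\Y_\ell$ for $\ell\in\N_0^{N-1}$ and $z_N\in\Z_N$. In contrast to \eqref{eq:fmd}, stage $0$ is included, so the applied input is constrained. Let $\F$ be the set of states from which an admissible plan exists. The next lemma is the shift argument of robust MPC \cite{chisci}.

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{as:sets}, $\F$ is compact and convex and contains the origin. Every admissible plan $(\bar{\mathbf z},\bar{\mathbf v})$ satisfies $\bar z_1+\Ec(c)\subseteq\F$.
\end{lemma}

\begin{proof}
The admissible plans form a compact convex set, and $\F$ is a linear image of it. The zero plan is admissible, since \eqref{eq:sets} gives $0\in\Y_N\subseteq\dots\subseteq\Y_0$. Set $\bar v_N=K\bar z_N$ and $\bar z_{N+1}=A_K\bar z_N$. For $d\in\Ec(c)$,
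\begin{equation}\label{eq:shift}
z'_\ell=\bar z_{\ell+1}+A_K^\ell d,\qquad v'_\ell=\bar v_{\ell+1}+KA_K^\ell d
\end{equation}
defines a plan from $\bar z_1+d$. It is admissible by \eqref{eq:setsb} and \eqref{eq:setsc}.
\end{proof}

\section{SMPC formulations}\label{sec:main}

Problem \eqref{eq:fmd} enlarges all stages by the same amount. We instead translate them along one trajectory of the prestabilized system. The relaxation then decays along the horizon, and it is described by a single vector, which removes the maximum over the stages from the analysis.

\subsection{Relaxation by translation}

\begin{definition}[Translated-tube SMPC]
At time $k$, solve the convex problem
\begin{equation}\label{eq:mpc}
\begin{aligned}
\delta(x_k)=\min_{\mathbf z,\mathbf v,e}\ &|e|\\
\text{s.t. }&z_0=x_k,\quad z_{\ell+1}=Az_\ell+Bv_\ell,\\
&(z_\ell,v_\ell)\in\Y_\ell+GA_K^\ell e,\quad \ell\in\N_0^{N-1},\\
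&z_N\in\Z_N+A_K^Ne,
\end{aligned}
\end{equation}
and apply $u_k=v_0$ from any optimal solution, selected in an $\Hc_k$-measurable way. The relaxation factor is $\gamma(x)=1+\delta(x)/r$, and we write $\delta_k=\delta(x_k)$.
\end{definition}

The freedom in the selection can be used for any performance objective, in a cascade of two problems as in \cite{deori}. If the selection depends only on $x_k$, the controller is a static feedback.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:sets}, the translated-tube SMPC has the following properties.
\begin{itemize}
\item[(i)] Problem \eqref{eq:mpc} has a solution at every state. For every disturbance sequence,
\begin{equation}\label{eq:incl}
(x_k,u_k)\in\Big(1+\frac{(\delta_k-b_0)_+}{r}\Big)\Y,
\end{equation}
and there are $\Hc_k$-measurable vectors $a_k$ such that
\begin{equation}\label{eq:rec}
|a_k|\le\lambda\delta_k,\qquad \delta_{k+1}\le\big(|a_k+w_k|-c\big)_+ .
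\end{equation}
\item[(ii)] Under {\rm(M)},
\begin{equation}\label{eq:drift}
\E{\delta_{k+1}^2+2c\,\delta_{k+1}\mid\Hc_k}+c^2\,\Pr{\delta_{k+1}>0\mid\Hc_k}\le\lambda^2\delta_k^2+\sigma^2 .
\end{equation}
\item[(iii)] Under {\rm(M)}, for all $k,\ell\in\N$ and all $t\ge0$ with $t+c>0$,
\begin{equation}\label{eq:tail}
\Pr{\delta_{k+\ell}>\lambda^\ell\delta_k+t\mid\Hc_k}\le\sigma^2\sum_{j=1}^{\ell}\frac{\lambda^{2(j-1)}}{(t+c\,s_j)^2}.
\end{equation}
\item[(iv)] Under {\rm(I)}, suppose that
\begin{equation}\label{eq:C}
\E{(|w_0|-\theta)_+}\le\varepsilon\,(c-\theta)\qquad\text{for some }\theta<c .
\end{equation}
Then, for all $k,\ell\in\N$,
\begin{equation}\label{eq:prob}
\Pr{\delta_{k+\ell}>\lambda^\ell\delta_k\mid\Hc_k}\le\varepsilon,
\end{equation}
and both \eqref{eq:msrf} and \eqref{eq:cc} hold. If $(w_k)$ satisfies \eqref{eq:C} and is only strictly stationary, these three bounds hold without the conditioning.
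\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For unbounded noise, \eqref{eq:C} is the same as $\CVaR_\varepsilon(|w_0|)\le c$.

\begin{remark}[Why the risk does not accumulate]
Under the condition $\E{|w_0|^2}\le\varepsilon c^2$, Chebyshev's inequality and a union bound give $\ell\varepsilon$ on the right of \eqref{eq:prob}. The factor $\ell$ can be removed because, by \eqref{eq:rec}, the relaxation is dominated by the backlog of a queue that receives $|w_k|$ and serves $c$ at each step. Such a queue is empty most of the time. Under (M) alone the loss is still bounded: since $s_j\ge j\lambda^{j-1}$, the right side of \eqref{eq:tail} at $t=0$ is at most $(\pi^2/6)\,\sigma^2/c^2$.
\end{remark}

\subsection{Choice of the tube}

\begin{corollary}\label{cor:tubes}
Let Assumption~\ref{as:sets} hold with the parameters given in each case.
\begin{itemize}
\item[(a)] \emph{Growing tube.} Assume {\rm(I)} and $\E{|w_0|^2}\le\sigma^2$, and take $b_0=0$, $c=\sigma/\sqrt\varepsilon$. Then \eqref{eq:msrf} and \eqref{eq:cc} hold. Moreover,
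\begin{equation}\label{eq:mean}
\E{\gamma(x_{k+1})\mid\Hc_k}\le\lambda\,\gamma(x_k)+(1-\lambda)\Big(1+\frac\varepsilon4\Big).
\end{equation}
\item[(b)] \emph{Constant tube.} Assume {\rm(M)}, and take $c=0$, $b_0=\sigma/\sqrt{(1-\lambda^2)\varepsilon}$. Then \eqref{eq:cc} holds.
\item[(c)] \emph{Gaussian noise.} Let the $w_k$ be i.i.d.\ centered Gaussian with covariance $\Gamma_w\preceq\tau^2W_x$, $\tau>0$, and let $\bar\chi=\CVaR_\varepsilon(\chi_n)$. Then $b_0=0$, $c=\tau\bar\chi$ gives \eqref{eq:msrf} and \eqref{eq:cc}, and $c=0$, $b_0=\tau\bar\chi/\sqrt{1-\lambda^2}$ gives \eqref{eq:cc}.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. For $\sigma^2=n(1-\lambda)^2$, the tube in (a) is $\rho(1-\lambda^\ell)$ with $\rho=\sqrt{n/\varepsilon}$, exactly as in \cite{fmd24}. By \eqref{eq:mean}, the factor $\gamma$ does not increase in expectation whenever $\gamma(x_k)\ge1+\varepsilon/4$, and $\limsup_k\E{\gamma(x_k)}\le1+\varepsilon/4$ from every initial state. The radius in (b) is then $\rho\sqrt{(1-\lambda)/(1+\lambda)}$. This tube is wider in the first stages and narrower afterwards, and it can fit in constraint sets for which the requirement $\rho\le r$ of \cite{fmd24} fails.

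\subsection{Relaxation by scaling}

Theorem~\ref{th:main} also controls the quantity $\Delta$ of \cite{fmd24}. When $r_x\le r_u$, which can always be arranged by decreasing $r_x$, its bounds on $\delta_k$ apply to the controller \eqref{eq:fmd} without any modification.

\begin{proposition}\label{prop:scaling}
Define $\delta$ with the sets \eqref{eq:Edesign} of Lemma~\ref{lem:design}, $b_0=0$ and $c=\rho(1-\lambda)$. Then $\Delta(x)\le\lambda\delta(x)$ for all $x$. If $r_x\le r_u$, the closed loop generated by \eqref{eq:fmd} satisfies $x_k\in\gamma(x_k)\X$ and \eqref{eq:rec}. It therefore satisfies \eqref{eq:drift}, \eqref{eq:tail}, \eqref{eq:prob} and the state part of \eqref{eq:cc}, under the respective hypotheses of Theorem~\ref{th:main}.
\end{proposition}

\begin{proof}
For $\ell\ge1$, a solution of \eqref{eq:mpc} has $A_K^\ell e\in\Ec(\lambda\delta(x))$ and $KA_K^\ell e\in\Ec_{W_u}(\lambda\delta(x))$. Its plan is thus feasible in \eqref{eq:fmd} with $\bar r_x=r_x+\lambda\delta(x)$ and $\bar r_u=r_u+\lambda\delta(x)$.

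Let $r_x\le r_u$. Since $\lambda^\ell r_x\le r_x-b_\ell$, the plan $v_\ell=Kz_\ell$ is admissible from every point of $\Ec(r_x)$. Hence $\F=\Ec(r_x)$. By Appendix~\ref{app:i}, $\delta$ is the distance to $\F$, so $\delta(x)=(|x|-r_x)_+$ and $x\in\gamma(x)\X$. Every solution of \eqref{eq:fmd} at $x_k$ has $|z_1|\le r_x+\Delta(x_k)-c\le r_x-c+\lambda\delta_k$. Let $a_k$ be $z_1$ minus its projection onto $\Ec(r_x-c)$. Then $|a_k|\le\lambda\delta_k$ and $|x_{k+1}|\le r_x-c+|a_k+w_k|$, which is \eqref{eq:rec}. The proofs of \eqref{eq:drift}, \eqref{eq:tail} and \eqref{eq:prob} use no other property of the controller.
\end{proof}

\subsection{Average performance}

Let $Q\succeq0$ and $R\succ0$. Suppose here that $K$ is the corresponding LQR gain, with Riccati matrix $P$. Among the solutions of \eqref{eq:mpc}, select the one that minimizes
\begin{equation}\label{eq:cost}
\sum_{\ell=0}^{N-1}\big(\|z_\ell\|_Q^2+\|v_\ell\|_R^2\big)+\|z_N\|_P^2 .
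\end{equation}
Write the minimum as $\|x_k\|_P^2+H(x_k)$, and let $\bar H=\sup_{x\in\F}H(x)$, which is finite by compactness.

\begin{proposition}\label{prop:cost}
Let Assumption~\ref{as:sets} hold, and let the $w_k$ be i.i.d.\ and centered with covariance $\Gamma_w$. For this selection and every $\varepsilon$ satisfying \eqref{eq:C},
\[
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E{\|x_k\|_Q^2+\|u_k\|_R^2}\le\tr(P\Gamma_w)+\varepsilon\bar H .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cost}. The first term is the optimal cost without constraints.

\section{Lower bounds on the tightening}\label{sec:lower}

We now allow arbitrary radii and arbitrary controllers. The bounds are worst-case over systems, of any dimension, with given $\lambda$ and $\sigma$.

\begin{theorem}\label{th:lower}
Fix $\lambda,\varepsilon\in(0,1)$, $\sigma>0$, $N\ge2$, any radii $b_0,\dots,b_N\ge0$ and $r>\max_jb_j$. Let $\F$ be defined by the sets \eqref{eq:P} and $\Z_N=\Ec(r-b_N)$. In each case below there are a controllable system and polytopes $\X,\U$ satisfying \eqref{eq:data}, and a state $x_0\in\F$, with the stated property.
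\begin{itemize}
\item[(i)] If $b_{\ell+1}-b_\ell<\lambda^\ell\sigma/\sqrt\varepsilon$ for some $\ell\in\N_0^{N-2}$, then for some symmetric i.i.d.\ noise with $\E{|w_0|^2}=\sigma^2$, every input gives $\Pr{x_1\notin\F}>\varepsilon$.
\item[(ii)] If $b_\ell<\sigma\kappa_\ell\sqrt{(1-\varepsilon)/\varepsilon}$ for some $\ell\in\N_1^{N-1}$, then for some noise of class {\rm(M)}, every control law gives $\Pr{x_\ell\notin\X}>\varepsilon$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (i), a tube that ensures \eqref{eq:msrf} for all such systems has $b_\ell\ge\sigma s_\ell/\sqrt\varepsilon$ for every $\ell\le N-1$, and Corollary~\ref{cor:tubes}(a) attains these values. So the increments that are necessary for one step are sufficient for all steps. By (ii), the constant radius in Corollary~\ref{cor:tubes}(b) cannot be multiplied by a factor smaller than $\sqrt{(1-\varepsilon)(1-\lambda^{2(N-1)})}$. For long horizons, the two properties in Definition~\ref{def:msrf} thus require margins of different orders, $(1-\lambda)^{-1}$ and $(1-\lambda)^{-1/2}$.

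\begin{remark}[Equality in \eqref{eq:drift}]
Take $n=1$, $A=\lambda$, $B=K=0$, $W_x=1$, $\X=[-r,r]$ with $r=b_\infty>0$, and the sets \eqref{eq:P}. Then $\F=[-f,f]$ with $f=c/(1-\lambda)$. Let $w_k=\pm\sigma$ with equal probabilities, and let $x_k=f+\delta_k$ with $\lambda\delta_k>c+\sigma$. Then $\delta_{k+1}=\lambda\delta_k+w_k-c>0$, and \eqref{eq:drift} is an equality. Hence neither $\lambda^2$ nor $\sigma^2$ can be lowered.
\end{remark}

\section{Numerical example}\label{sec:num}

We evaluate the bounds, without simulation, on the data reported in \cite{fmd24}:
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}0.5\\1\end{bmatrix},\quad
\Gamma_w=\begin{bmatrix}0.1&0.05\\0.05&0.1\end{bmatrix},\quad
W_x=\begin{bmatrix}10.9264&-3.7386\\-3.7386&3.8143\end{bmatrix}.
\]
The noise is Gaussian, $K=-[\,0.2068\ \ 0.6756\,]$ in our sign convention, $\lambda=0.7503$, $\varepsilon=0.1$, $\X=[-40,40]^2$ and $\U=[-10,10]$. Since $KW_xK^\top=1.1636$, we may take $r=9.27$. (Condition \eqref{eq:ell} requires $W_u\ge KW_xK^\top$, so we do not use the value $W_u=0.2237$ printed in \cite{fmd24}.)

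The eigenvalues of $W_x^{-1}\Gamma_w$ are below $0.0624$ and $0.0044$, so we take $\tau^2=0.0624$ and $\sigma^2=0.0668$. The Gaussian radius $\rho=2.146$ of \cite{fmd24} is smaller than $\bar\chi\approx2.546$, and Corollary~\ref{cor:tubes}(c) does not cover it. Condition \eqref{eq:C} can nevertheless be checked directly. For suitable independent standard normal variables $g_1,g_2$, we have $|w_0|^2\le0.058\,g_1^2+0.0044\,(g_1^2+g_2^2)$. Also $\CVaR_{0.1}(g_1^2)<4.393$ and $\CVaR_{0.1}(g_1^2+g_2^2)=2+2\ln10<6.606$. Jensen's inequality and subadditivity give
\[
\CVaR_{0.1}(|w_0|)^2\le\CVaR_{0.1}(|w_0|^2)<0.284<\rho^2(1-\lambda)^2\approx0.287 .
\]
Theorem~\ref{th:main}(iv) therefore applies with the radii used in \cite{fmd24}. Table~\ref{tab:1} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
Tube & Second moments only & Gaussian & Guarantee\\
\hline
Tube of \cite{fmd24} & 4.47 & 2.146 & chance constraints on predictions\\
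Growing tube & 3.28 & 2.146 & \eqref{eq:msrf} and \eqref{eq:cc}\\
Constant tube & 1.24 & 0.97 & \eqref{eq:cc}\\
\hline
\end{tabular}
\caption{Limit radius $b_\infty$ at level $\varepsilon=0.1$.}\label{tab:1}
\end{table}

\section{Conclusion and future works}\label{sec:concl}

Under unbounded noise, the minimal relaxation of a measured-state SMPC problem can increase in expectation. With the translated tube and i.i.d.\ noise, it nevertheless obeys a geometrically decreasing bound with probability at least $1-\varepsilon$ at each future instant, conditioned on the present state. The tightening needed for this is, in the worst case, exactly the one needed for a single step. The closed-loop chance constraints alone require a smaller limit radius.

Some questions remain open. We have not shown that the Gaussian quantile suffices in general in place of $\bar\chi$. We have not treated the controller \eqref{eq:fmd} when $r_u<r_x$, nor formulations that only penalize the relaxation. Finally, for a particular plant, controllers with memory can tighten each constraint according to its own variance, which may be less conservative than a single norm. It would be useful to know whether a static feedback can do the same.

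\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Distances and projections refer to the norm $|\cdot|$, which comes from an inner product.

\subsection{Proof of (i)}\label{app:i}

Substitute $\bar z_\ell=z_\ell-A_K^\ell e$ and $\bar v_\ell=v_\ell-KA_K^\ell e$. Then $(\mathbf z,\mathbf v,e)$ is feasible in \eqref{eq:mpc} if and only if $(\bar{\mathbf z},\bar{\mathbf v})$ is an admissible plan from $x_k-e$. By Lemma~\ref{lem:shift}, the minimum is attained, $\delta_k$ is the distance from $x_k$ to $\F$, and the optimal vector $e_k$ is $x_k$ minus its projection onto $\F$.

We have $(x_k,u_k)=(\bar z_0,\bar v_0)+Ge_k$. Let $\beta=(\delta_k-b_0)_+$, so that $e_k\in\Ec(b_0)\oplus\Ec(\beta)$. By \eqref{eq:setsa}, \eqref{eq:data} and the convexity of $\Y$,
\[
(x_k,u_k)\in\Y\oplus G\Ec(\beta)\subseteq\Y\oplus(\beta/r)\Y=(1+\beta/r)\Y .
\]
This is \eqref{eq:incl}. Next put $a_k=A_Ke_k$, so that $|a_k|\le\lambda\delta_k$ and $x_{k+1}=\bar z_1+a_k+w_k$. By Lemma~\ref{lem:shift}, $\delta_{k+1}$ is at most the distance from $x_{k+1}$ to $\bar z_1+\Ec(c)$. That distance is $(|a_k+w_k|-c)_+$, which proves \eqref{eq:rec}.

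\subsection{Proof of (ii)}

By \eqref{eq:rec},
\[
\delta_{k+1}^2+2c\,\delta_{k+1}+c^2\one{\delta_{k+1}>0}=(\delta_{k+1}+c)^2\,\one{\delta_{k+1}>0}\le|a_k+w_k|^2 .
\]
Under (M) the cross term has zero conditional mean. The conditional expectation of the right side is therefore at most $\lambda^2\delta_k^2+\sigma^2$.

\subsection{Proof of (iii)}

Fix $k$ and put $\eta_j=(\delta_{k+j}-\lambda^j\delta_k)_+$. By \eqref{eq:rec}, $|a_{k+j}|\le\lambda\eta_j+\lambda^{j+1}\delta_k$. Let $\tilde a_j$ be $a_{k+j}$ minus its projection onto $\Ec(\lambda^{j+1}\delta_k)$, and let $Y_{j+1}=|\tilde a_j+w_{k+j}|$. The vector $\tilde a_j$ is $\Hc_{k+j}$-measurable, and $|a_{k+j}+w_{k+j}|\le Y_{j+1}+\lambda^{j+1}\delta_k$. Hence, for every disturbance sequence,
\begin{equation}\label{eq:eta}
\eta_0=0,\qquad |\tilde a_j|\le\lambda\eta_j,\qquad \eta_{j+1}\le(Y_{j+1}-c)_+ .
\end{equation}

For $T>0$ let $\psi(y,T)=\min\{1,y^2/T^2\}$. Under (M) we have $\E{Y_{j+1}^2\mid\Hc_{k+j}}\le\lambda^2\eta_j^2+\sigma^2$, so
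\begin{equation}\label{eq:step1}
\E{\psi(Y_{j+1},T)\mid\Hc_{k+j}}\le\min\Big\{1,\frac{\lambda^2\eta_j^2+\sigma^2}{T^2}\Big\}\le\psi(\eta_j,T/\lambda)+\frac{\sigma^2}{T^2}.
\end{equation}
For $j\ge1$ we also have
\begin{equation}\label{eq:step2}
\psi(\eta_j,T)\le\psi(Y_j,T+c).
\end{equation}
Indeed, if $Y_j\ge T+c$ the right side equals one. Otherwise $(Y_j-c)_+/T\le Y_j/(T+c)$, and \eqref{eq:eta} applies.

Define $T_1=t+c$ and $T_{i+1}=T_i/\lambda+c$, so that $T_i=(t+c\,s_i)/\lambda^{i-1}$. The case $\ell=0$ of \eqref{eq:tail} is trivial. For $\ell\ge1$ and $i\in\N_1^\ell$, put $m_i=\E{\psi(Y_{\ell+1-i},T_i)\mid\Hc_k}$. If $\eta_\ell>t$ then $Y_\ell>T_1$, so $\Pr{\eta_\ell>t\mid\Hc_k}\le m_1$. For $i<\ell$, \eqref{eq:step1} and \eqref{eq:step2} give $m_i\le m_{i+1}+\sigma^2/T_i^2$. Since $\eta_0=0$, \eqref{eq:step1} gives $m_\ell\le\sigma^2/T_\ell^2$. Adding these inequalities proves \eqref{eq:tail}.

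\subsection{Proof of (iv)}

We start with a deterministic count.

\begin{lemma}\label{lem:count}
Let $\theta<c$, and let $d_j,\xi_j\ge0$ satisfy $d_{j+1}\le(d_j+\xi_j-c)_+$. Then, for every integer $T\ge1$,
\[
(c-\theta)\sum_{j=1}^{T}\one{d_j>0}\le d_0+\sum_{j=0}^{T-1}(\xi_j-\theta)_+ .
\]
\end{lemma}

\begin{proof}
It suffices to sum the inequality $(c-\theta)\one{d_{j+1}>0}\le d_j-d_{j+1}+(\xi_j-\theta)_+$. If $d_{j+1}=0$, its right side is nonnegative. If $d_{j+1}>0$, it follows from $d_{j+1}\le d_j+(\xi_j-\theta)-(c-\theta)$.
\end{proof}

Fix $k$, let $\xi_j=|w_{k+j}|$, and define the Lindley sequence $q_0=0$, $q_{j+1}=(q_j+\xi_j-c)_+$. By \eqref{eq:eta}, $\eta_{j+1}\le(\eta_j+\xi_j-c)_+$, so $\eta_j\le q_j$ by induction. Another induction gives
\[
q_\ell=\max_{0\le i\le\ell}\ \sum_{j=i}^{\ell-1}(\xi_j-c),
\]
where the empty sum is zero. In this formula for $q_{\ell+1}$, drop the index $i=0$. The maximum can only decrease, and by stationarity what remains has the law of $q_\ell$. Hence $p_\ell=\Pr{q_\ell>0}$ is nondecreasing in $\ell$; this is the monotonicity argument of Loynes \cite{loynes}.

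Apply Lemma~\ref{lem:count} to $(q_j)$, take expectations and use \eqref{eq:C}. This gives $\frac1T\sum_{j=1}^Tp_j\le\varepsilon$ for all $T$. The averages of a nondecreasing sequence converge to its supremum, so $p_\ell\le\varepsilon$ for every $\ell$. (This bound on $p_\ell$ is a form of Hopf's maximal ergodic inequality.)

The event $\{\delta_{k+\ell}>\lambda^\ell\delta_k\}=\{\eta_\ell>0\}$ is contained in $\{q_\ell>0\}$. This proves the unconditional bound for stationary noise. Under (I), $q_\ell$ is independent of $\Hc_k$, which gives \eqref{eq:prob}. Finally, $\delta_{k+\ell}\le\lambda^\ell\delta_k$ is the same as $\gamma(x_{k+\ell})\le\gamma_\ell(x_k)$, and by \eqref{eq:incl} it implies $(x_{k+\ell},u_{k+\ell})\in\gamma_\ell(x_k)\Y$. \qed

\section{Proof of Corollary \ref{cor:tubes}}\label{app:cor}

\emph{(a)} For $\xi\ge0$ we have $(\xi-c/2)_+\le\xi^2/(2c)$. Thus \eqref{eq:C} holds with $\theta=c/2$, and Theorem~\ref{th:main}(iv) applies. By \eqref{eq:rec},
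\[
\delta_{k+1}\le\lambda\delta_k+(|w_k|-c)_+\le\lambda\delta_k+|w_k|^2/(4c).
\]
Take conditional expectations and divide by $r$. Since $\sigma^2=\varepsilon c^2$ and $c\le(1-\lambda)r$, we obtain \eqref{eq:mean}.

\emph{(b)} With $c=0$ and $t=b_0$, the right side of \eqref{eq:tail} is $\sigma^2\kappa_\ell^2/b_0^2\le\varepsilon$. Outside the event in \eqref{eq:tail} we have $(\delta_{k+\ell}-b_0)_+\le\lambda^\ell\delta_k$, and \eqref{eq:incl} gives \eqref{eq:cc}.

\emph{(c)} Choose coordinates in which $W_x=I$. Since $\chi_n$ is unbounded, there is $\theta_0<\bar\chi$ with $\E{(\chi_n-\theta_0)_+}=\varepsilon(\bar\chi-\theta_0)$. The variable $|w_0|$ is stochastically dominated by $\tau\chi_n$. Hence \eqref{eq:C} holds for $c=\tau\bar\chi$ with $\theta=\tau\theta_0$, which settles the growing tube.

For the constant tube, put $\bar\tau=\tau/\sqrt{1-\lambda^2}$ and $\varphi(y)=(y-\bar\tau\theta_0)_+$. Let $g,g'$ be independent standard Gaussian vectors. The function
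\[
a\mapsto\E{\varphi\big(|\lambda^ia+\tau\kappa_ig|\big)}
\]
is convex and rotation invariant, so it equals $\varphi_i(|a|)$ for a nondecreasing function $\varphi_i$, with $\varphi_0=\varphi$. The vector $\tau g'$ has the law of $w_0$ plus an independent centered Gaussian vector. Jensen's inequality and $\kappa_{i+1}^2=\kappa_i^2+\lambda^{2i}$ give, for fixed $a$,
\[
\E{\varphi_i(|a+w_0|)}\le\E{\varphi_i(|a+\tau g'|)}=\varphi_{i+1}(|a|/\lambda).
\]
By \eqref{eq:eta}, it follows that $\E{\varphi_i(\eta_{j+1})\mid\Hc_{k+j}}\le\varphi_{i+1}(\eta_j)$. Iterating, and using $\tau\kappa_\ell\le\bar\tau$,
\[
\E{\varphi(\eta_\ell)\mid\Hc_k}\le\varphi_\ell(0)\le\E{\varphi(\bar\tau\chi_n)}=\varepsilon\,\varphi(b_0).
\]
Markov's inequality gives $\Pr{\eta_\ell>b_0\mid\Hc_k}\le\varepsilon$, and we conclude as in (b). \qed

\section{Proof of Proposition \ref{prop:cost}}\label{app:cost}

With $S=R+B^\top PB$, the Riccati equation gives
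\begin{equation}\label{eq:ric}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2 .
\end{equation}
So \eqref{eq:cost} equals $\|x_k\|_P^2+\sum_{\ell<N}\|v_\ell-Kz_\ell\|_S^2$. The substitution in Appendix~\ref{app:i} leaves $v_\ell-Kz_\ell$ unchanged. Hence $\|u_k-Kx_k\|_S^2\le H(x_k)=H(x_k-e_k)\le\bar H$.

Let $d_0=\delta_0$ and $d_{k+1}=(|a_k+w_k|-c)_+$. If $d_{k+1}=0$, then \eqref{eq:shift} with $d=a_k+w_k$ is an admissible plan from $x_{k+1}$. Its terms $v'_\ell-Kz'_\ell$ are those of the previous plan, shifted by one and completed by zero. Whether or not $d_{k+1}=0$, we therefore have
\[
H(x_{k+1})\le H(x_k)-\|u_k-Kx_k\|_S^2+\bar H\,\one{d_{k+1}>0}.
\]
Since $\delta_k\le d_k$, Lemma~\ref{lem:count} applies to $(d_k)$ with $\xi_k=|w_k|$. With \eqref{eq:C} it yields
\[
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E{\|u_k-Kx_k\|_S^2}\le\varepsilon\bar H .
\]
The states have finite second moments, by \eqref{eq:drift} and the compactness of $\F$. Moreover, $\E{\|x_{k+1}\|_P^2}=\E{\|Ax_k+Bu_k\|_P^2}+\tr(P\Gamma_w)$. Summing the expectation of \eqref{eq:ric} along the trajectory completes the proof. \qed

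\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Both parts use a delay line whose output is confined to a narrow wedge. Write $x=(x^0,\dots,x^{N-1})$ with blocks in $\R^2$, and let
\[
x^j_{k+1}=\lambda x_k^{j+1}+w_k^j\quad(j\in\N_0^{N-2}),\qquad x_{k+1}^{N-1}=u_k+w_k^{N-1}.
\]
This system is controllable and $A^N=0$. Take $K=0$, $W_x=I$ and $\U=[-1,1]^2$. For an angle $\alpha\in(0,\pi/2)$ and an index $i\in\N_1^{N-1}$, both chosen below, let $x_0$ have the single nonzero block
\[
x_0^i=\Big(0,\ \frac{r-b_i}{\lambda^i\sin\alpha}\Big).
\]
With $h(y_1,y_2)=|y_1|\cos\alpha+y_2\sin\alpha$ and $L=r+\|x_0\|_\infty$, put
\[
\X=\{x:\ h(x^0)\le r,\ \|x\|_\infty\le L\}.
\]
The inequalities defining $\X$ have unit normals. So \eqref{eq:data} holds, and $\X\ominus\Ec(b)$ is obtained by subtracting $b$ from $r$ and $L$. The zero-input plan from $x_0$ has $h(z_i^0)=r-b_i$, $z_j^0=0$ for $j\ne i$, $\|z_j\|_\infty\le L-r$ and $z_N=0$. It is admissible, so $x_0\in\F$.

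\subsection{Proof of (i)}

Take $i=\ell+1$. Choose $\omega\in(\sigma,\sigma/\sqrt\varepsilon)$ and $\alpha$ such that $\lambda^\ell\omega\cos\alpha>b_{\ell+1}-b_\ell$. Let $w_k^\ell=(\zeta_k,0)$ and let the other blocks of $w_k$ vanish. Here the $\zeta_k$ are i.i.d., equal to $\pm\omega$ with probability $\sigma^2/(2\omega^2)$ each, and zero otherwise. Whatever $u_0$ is, every plan from $x_1$ has $z_\ell^0=\lambda^{\ell+1}x_0^{\ell+1}+\lambda^\ell w_0^\ell$. Therefore
\[
h(z_\ell^0)=r-b_{\ell+1}+\lambda^\ell|\zeta_0|\cos\alpha .
\]
This exceeds $r-b_\ell$ when $\zeta_0\ne0$. Hence $\Pr{x_1\notin\F}\ge\sigma^2/\omega^2>\varepsilon$.

\subsection{Proof of (ii)}

Take $i=\ell$. Choose $\omega$ and $\alpha$ such that $b_\ell<\omega\cos\alpha$ and $\omega<\sigma\kappa_\ell\sqrt{(1-\varepsilon)/\varepsilon}$. For any inputs,
\[
x_\ell^0=\lambda^\ell x_0^\ell+\sum_{j=0}^{\ell-1}\lambda^jw^j_{\ell-1-j}.
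\]
Define the noise as follows. At time $\ell-1-j$, for $j\in\N_0^{\ell-1}$, if all earlier disturbances were zero, block $j$ equals $(\pm\omega\lambda^{-j},0)$ with probability $\pi_j/2$ for each sign, where $\pi_j=\min\{1,\lambda^{2j}\sigma^2/\omega^2\}$. In all other cases and blocks the disturbance is zero. This noise is of class (M), and at most one $w_k$ is nonzero. If one is, then $h(x_\ell^0)=r-b_\ell+\omega\cos\alpha>r$. Hence
\[
\Pr{x_\ell\in\X}\le\prod_{j=0}^{\ell-1}(1-\pi_j)\le e^{-\sigma^2\kappa_\ell^2/\omega^2}<e^{-\varepsilon/(1-\varepsilon)}\le1-\varepsilon,
\]
as claimed. \qed

\begin{thebibliography}{99}\small

\bibitem{farina} M.~Farina, L.~Giulioni, and R.~Scattolini, ``Stochastic linear model predictive control with chance constraints -- a review,'' \emph{Journal of Process Control}, vol.~44, 2016.

\bibitem{chisci} L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, 2001.

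\bibitem{lorenzen} M.~Lorenzen, F.~Dabbene, R.~Tempo, and F.~Allg\"ower, ``Constraint-tightening and stability in stochastic model predictive control,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, 2017.

\bibitem{hewing18} L.~Hewing and M.~N. Zeilinger, ``Stochastic model predictive control for linear systems using probabilistic reachable sets,'' in \emph{IEEE Conference on Decision and Control}, 2018.

\bibitem{hewing20} L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119, 2020.

\bibitem{kz22} J.~K\"ohler and M.~N. Zeilinger, ``Recursively feasible stochastic predictive control using an interpolating initial state constraint,'' arXiv:2203.01073, 2022.

\bibitem{bartos} M.~Bartos, A.~Didier, J.~Sieber, J.~K\"ohler, and M.~N. Zeilinger, ``Stochastic MPC with online-optimized policies and closed-loop guarantees,'' arXiv:2502.06469, 2025.

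\bibitem{karam} C.~Karam, M.~Tacchi, and M.~Fiacchini, ``A stochastic tube-based MPC framework with hard input constraints,'' arXiv:2602.19867, 2026.

\bibitem{calafiore} G.~C. Calafiore, ``Collective tube model predictive control with distribution-free joint safety certificates,'' arXiv:2609.26339, 2026.

\bibitem{deori} L.~Deori, S.~Garatti, and M.~Prandini, ``A randomized relaxation method to ensure feasibility in stochastic control of linear systems subject to state and input constraints,'' \emph{Automatica}, vol.~115, 2020.

\bibitem{fmd24} M.~Fiacchini, M.~Mammarella, and F.~Dabbene, ``Measured-state conditioned recursive feasibility for stochastic model predictive control,'' arXiv:2406.13522, 2024.

\bibitem{fmd25} M.~Fiacchini, M.~Mammarella, and F.~Dabbene, ``Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires,'' arXiv:2504.17718, 2025.

\bibitem{kzsoft} J.~K\"ohler and M.~N. Zeilinger, ``A model predictive control framework with robust stability guarantees under unbounded disturbances,'' arXiv:2207.10216.

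\bibitem{wz} K.~P. Wabersich and M.~N. Zeilinger, ``Predictive control barrier functions: enhanced safety mechanisms for learning-based control,'' arXiv:2105.10241, 2021.

\bibitem{hewingecc} L.~Hewing, A.~Carron, K.~P. Wabersich, and M.~N. Zeilinger, ``On a correspondence between probabilistic and robust invariant sets for linear systems,'' in \emph{European Control Conference}, 2018.

\bibitem{fa} M.~Fiacchini and T.~Alamo, ``Probabilistic reachable and invariant sets for linear systems with correlated disturbance,'' \emph{Automatica}, vol.~132, 2021.

\bibitem{lindley} D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~48, 1952.

\bibitem{loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~58, 1962.

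\bibitem{hr} J.~H\'ajek and A.~R\'enyi, ``Generalization of an inequality of Kolmogorov,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, vol.~6, 1955.

\bibitem{ru} R.~T. Rockafellar and S.~Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{Journal of Banking and Finance}, vol.~26, 2002.

\end{thebibliography}

\end{document}
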